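\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\TT{\mathbb T}
\def\MM{\mathcal M}
\def\mm{\mathfrak m}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Stable Ordering of Polynomial Factors:\\ Step Sizes, Filter Cascades, and Convolutional Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the order in which the factors of a polynomial should be applied. A poor order makes partial products, and with them rounding errors, exponentially large in the degree. Provably good orders have been available only for special families such as the Chebyshev polynomials. We prove that the linear factors of every polynomial of degree $n$ bounded by $1$ on an interval can be ordered and scaled so that all products of consecutive factors are bounded there by $n^{C}$, with an absolute constant $C$. A power of $n$ is necessary. It follows that every step-size schedule for Richardson's iteration or a factorized Runge--Kutta method whose polynomial is bounded on a real interval containing the origin has a rearrangement with polynomial internal amplification. It also follows that every real filter of length $n$ is a cascade of short real filters, or of single-channel convolutional layers, which attains accuracy $\epsilon$ in fixed-point arithmetic with $O(\log(n/\epsilon))$ bits.
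\end{abstract}

\section{Introduction}

Many algorithms apply a polynomial of high degree one factor at a time. Examples are Richardson's iteration \cite{Young}, factorized Runge--Kutta methods \cite{OSullivan}, cascade realizations of digital filters \cite{ChanRabiner}, and simulations of lattice fermions \cite{Bunk}. The order of the factors is irrelevant in exact arithmetic, but it has been known since the 1950s that a poor order can destroy all accuracy in finite precision. This is the {\bf ordering problem}. Lebedev and Finogenov \cite{LF} found a stable order for the zeros of Chebyshev polynomials. For general polynomials one relies on heuristics tested by experiment. To our knowledge it has remained open whether an order with polynomially bounded error growth always exists.

Our first aim is to show that it does. Consider the iteration $x_k=x_{k-1}-\eta_k(\mathbf A x_{k-1}-y)$, $k=1,\dots,n$, for a Hermitian matrix $\mathbf A$ with spectrum in a compact interval $K$. An error made in step $i$ has been multiplied by $\prod_{j=i+1}^k(I-\eta_j\mathbf A)$ after step $k$. Writing $\|\cdot\|_K$ for the uniform norm on $K$, we are led to the following quantity, which is used in \cite{AGZ,OSullivan}.

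\begin{definition}
The {\bf amplification factor} on $K$ of the steps $\eta_1,\dots,\eta_n\in\CC$ is
$$\mathcal A_K(\eta_1,\dots,\eta_n)=\max_{0\le i\le k\le n}\Big\|\prod_{j=i+1}^k(1-\eta_j x)\Big\|_K .$$
\end{definition}

It is at least the norm of the full product. Theorem \ref{steps} says that, in a suitable order, it exceeds this norm by at most a fixed power of $n$.

Our second aim is the corresponding result for {\bf convolutional factorizations}
\begin{equation}\label{conv}
W=w^{(J)}*\cdots*w^{(1)}
\end{equation}
of a long real sequence into real filters supported in $\{0,\dots,s\}$. Zhou \cite{Zhou} obtained them by grouping the zeros of the symbol $\widetilde W(z)=\sum_kW_kz^k$, and based the approximation theory of single-channel convolutional networks on them. Mao, Shi and Zhou \cite{MSZ} made (\ref{conv}) quantitative. They located the zeros by Cauchy's bound and read off the size of each filter from Vieta's formula. This controls one factor at a time, and leads to bounds $(2(s+1)R)^j$ after $j$ layers.

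Like \cite{MSZ}, we control a factorization through the location of the zeros, but we treat many factors at once and on all scales. In the logarithm of a product, the elementary symmetric functions of Vieta's formula give way to power sums. Zeros located in one disc or annulus can be ordered so that all their power sums are balanced. Two further ingredients turn these local orders into a global one. The first is to merge them along a tree with independent random cyclic shifts, so that the errors caused by distant zeros cancel. The second deals with clusters of zeros that stay isolated over many scales. Near such a cluster the polynomial can approach its maximum only where the field of the other zeros almost vanishes, and the number of scales at which this happens is controlled by the growth of that field.

\section{Main Results}

Theorem \ref{main} is proved in Sections \ref{construct} and \ref{analysis}, and the other results are derived from it in Section \ref{derive}. Throughout, $K$ is a compact real interval of positive length, and $C$ denotes absolute constants which may change from line to line.

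\subsection{Ordering the factors of a polynomial}

\begin{theorem}\label{main}
There is an absolute constant $C_*$ such that every complex polynomial $P$ of degree $n\ge1$ has a factorization $P=p_1\cdots p_n$ into polynomials of degree one with
\begin{equation}\label{mainbound}
\|p_{i+1}\cdots p_k\|_K\le n^{C_*}\,\|P\|_K^{(k-i)/n},\qquad 0\le i\le k\le n .
\end{equation}
\end{theorem}

Nothing is assumed about the location, separation or multiplicity of the zeros. A power of $n$ cannot be avoided. Indeed, if $P$ is the Chebyshev polynomial $T_n$ on $K=[-1,1]$ and $a$ is the zero of $p_1$, then $\|p_1\|_K\|p_2\cdots p_n\|_K\ge|T_n'(a)|\ge n$.

\subsection{Ordering step sizes}

In an iteration the scaling of the factors is prescribed and only their order is free.

\begin{theorem}\label{steps}
Let $0\in K$, $\eta_1,\dots,\eta_n\in\CC$ and $P(x)=\prod_{j=1}^n(1-\eta_jx)$. There is a permutation $\pi$ such that
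$$\|P\|_K\le\mathcal A_K(\eta_{\pi(1)},\dots,\eta_{\pi(n)})\le n^{3C_*}\|P\|_K .$$
For $P(x)=T_n(1-2x)$ and $K=[0,1]$, every order has $\mathcal A_K\ge n^2\|P\|_K$.
\end{theorem}

Thus the amplification in the best order, for the worst schedule with $\|P\|_K=1$, is $n^{\Theta(1)}$. In the order $\pi$, errors $\xi_1,\dots,\xi_n$ made in the individual steps move no iterate by more than $n^{3C_*}\|P\|_K\sum_j\|\xi_j\|_2$. The same order serves all Hermitian matrices with spectrum in $K$.

\subsection{Ordering filters and convolutional layers}

\begin{theorem}\label{filters}
There is an absolute constant $C_{**}$ with the following property. Let $2\le s\le\MM$, and let $W\neq0$ be a real sequence supported in $\{0,\dots,\MM\}$ with $\|W\|_1\le1$. Then (\ref{conv}) holds with $J=\lceil\MM/(s-1)\rceil$ real filters supported in $\{0,\dots,s\}$ which satisfy
\begin{equation}\label{filterbound}
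\max_{0\le i\le k\le J}\|w^{(k)}*\cdots*w^{(i+1)}\|_1\le\Gamma:=\MM^{C_{**}} .
\end{equation}
For $\widetilde W(z)=(1-z^{\MM})/2$, the maximum is at least $\sqrt{\MM/(2s)}$ for every factorization into such filters.
\end{theorem}

The depth $J$ is the one used in \cite{MSZ,Zhou}, so stability costs no extra layers. Let $\sigma(t)=\max\{t,0\}$, and consider the layers
$$h^{(0)}(x)=x\in[-1,1]^{n_0},\qquad h^{(j)}(x)=\sigma\big(w^{(j)}*h^{(j-1)}(x)-b^{(j)}\big)\in\RR^{n_0+js}.$$

\begin{corollary}\label{cnn}
For the filters of Theorem \ref{filters} there are biases with $\|b^{(j)}\|_\infty\le(\Gamma+1)^2$ such that $h^{(J)}(x)=W*x+(\Gamma+1)\mathbf 1$. Let $0<\epsilon\le1$. If each filter coefficient, bias entry and computed pre-activation is perturbed by at most $\epsilon/(7\MM^2\Gamma^2)$, then $h^{(J)}(x)$ changes by at most $\epsilon$ in the maximum norm, and all activations stay in $[0,2\Gamma+2]$. Hence fixed-point numbers with $O(\log(\MM/\epsilon))$ bits suffice.
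\end{corollary}

\section{Comparisons and Discussion}

The rigorous results on the ordering problem that we know concern special zeros. Stable orders of the Chebyshev parameters are due to Lebedev and Finogenov \cite{LF} and to Nikolaev and Samarskii \cite{NS}. Agarwal, Goel and Zhang \cite{AGZ} bounded all consecutive products in the order of \cite{LF}. For that family their bounds are much sharper than ours, but they depend on identities for Chebyshev polynomials. Fischer and Reichel \cite{FR} and Reichel \cite{Reichel} obtain stable iterations by choosing the parameters themselves according to potential theory.

For prescribed zeros there are several heuristics. Chan and Rabiner \cite{ChanRabiner} gave a search algorithm for filter cascades. Bunk, Elser, Frezzotti and Jansen \cite{Bunk} compared bit reversal, Montvay's greedy rule and other schemes numerically. Polynomial preconditioners use the Leja ordering \cite{LoeMorgan}. O'Sullivan \cite{OSullivan} calls internal amplification the perennial problem of factorized Runge--Kutta methods, and finds orders with $\mathcal A_K\le10n^2$ for his polynomials by computation. The bounds in the literature which hold for all polynomials are inequalities for arbitrary factors, such as those of Kneser, Borwein and Pritsker (see \cite{Pritsker}) and of Boyd \cite{Boyd}. These are exponential in $n$, and sharp when the factors cannot be chosen. Theorem \ref{main} replaces the exponential by a power once they can. For convolutional networks, polynomial norm constraints were obtained in \cite{YFZ} by using several channels.

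The closest idea in function theory is Yulmukhametov's splitting of an entire function into two factors of nearly equal growth \cite{Yul1,Yul2}. However, a splitting which loses a power of $n$, iterated over $\log n$ levels, gives only $\exp(C\log^2n)$ in (\ref{mainbound}). We therefore subdivide the plane rather than the list of factors.

Several of our tools are borrowed. Lemma \ref{merge} is a variant of the chairman assignment problem \cite{Tijdeman}. Lemma \ref{steinitz} is a Steinitz lemma of the kind found in \cite{Banaszczyk,Beck}, and its last step is Chobanyan's passage from signs to rearrangements \cite{Chobanyan}. The counting in Lemma \ref{cuts} is a standard way of avoiding sparse forbidden patterns; compare \cite{Miller}. We also use multipole expansions \cite{GR}, heavy paths \cite{ST}, and the central index of Wiman--Valiron theory \cite{Hayman}. All the versions we need are proved below.

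Our exponent $C_*$ is very large, and we have not tried to reduce it. The theorems decide between polynomial and faster growth. They do not give the exponent $2$ observed in \cite{OSullivan}, justify any of the heuristics above, or treat non-normal matrices.

\section{Constructing the Ordering}\label{construct}

We may take $K=[-1,1]$ and $n\ge2$. Put $L=\log n$ and $\delta=n^{-2}$. Zeros are listed with multiplicity and treated as distinct objects. Replace each zero in the lower half-plane by its conjugate, and then add $\mathrm i\delta$ to every zero. For real $x$, this decreases none of the numbers $|x-a|$. By Taylor's formula and Markov's inequality $\|p^{(k)}\|_K\le n^{2k}\|p\|_K$ for $\deg p\le n$, it increases the norm of their product by a factor of at most $e$. From now on $a$ runs over the modified zeros, so $\operatorname{Im}a\ge\delta$. Put
$$u(x)=\sum_a\log|x-a|,\qquad H=\max_Ku,\qquad Z=K\cap\delta\ZZ .$$
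A {\it block} is a set of consecutive positions in a sequence. It suffices to find an order of the zeros and numbers $\kappa_a>0$ such that
\begin{equation}\label{goal}
\sum_{a\in\mathcal B}\log\frac{|z-a|}{\kappa_a}\le\frac{|\mathcal B|}{n}\Big(H-\sum_a\log\kappa_a\Big)+CL
\end{equation}
for all blocks $\mathcal B$ and all $z\in Z$. Indeed, let $a^0$ be the original zero corresponding to $a$, and take the factors $\gamma(x-a^0)/\kappa_a$, with a common constant $\gamma$ that makes their product $P$. Then (\ref{mainbound}) follows, because $\|p\|_K\le2\max_Z|p|$ for $\deg p\le n$, again by Markov's inequality.

We write $B(c,r)$ for an open disc, $\mu(E)$ for the number of zeros in $E$, and $\mu(c,r)=\mu(B(c,r))$.

\subsection{Merging and balancing sequences}

Let $y_1,\dots,y_N$ be a word, and let $f$ be a real function on its letters with mean $\bar f=\frac1N\sum_jf(y_j)$. Define
$$\disc(f)=\max_{\mathcal B}\Big|\sum_{j\in\mathcal B}\big(f(y_j)-\bar f\big)\Big| ,$$
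the maximum being over blocks. This seminorm vanishes on constants. It equals the oscillation of the partial sums of $f-\bar f$, so it is unchanged by cyclic shifts of the word.

Words $Y_1,\dots,Y_N$, called {\it classes}, can be merged according to a {\it pattern}. This is a word containing $|Y_j|$ copies of $j$ for each $j$, and we replace these copies, in order, by the letters of $Y_j$. A block of the merged word meets each class in a block, so
\begin{equation}\label{subst}
\disc(f)\le\disc_{\rm pattern}(j\mapsto\bar f_{Y_j})+\sum_j\disc_{Y_j}(f).
\end{equation}

\begin{lemma}\label{merge}
For any $N$ nonempty classes there is a pattern such that, for all $j$,
$$\disc(1_{\{j\}})\le18,\qquad\disc(1_{\{1,\dots,j\}})\le72\min\{j,N-j\}.$$
\end{lemma}

\begin{proof}
First consider at most five words, of lengths $n_j$. Give the $k$-th letter of the $j$-th word the time $k/n_j$, and sort by time. A prefix ending at time $t$ contains between $tn_j-1$ and $tn_j$ letters of that word. Hence the indicator of each word has discrepancy at most $6$.

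Now build a tree of intervals of classes with root $\{1,\dots,N\}$. In an interval $V$ with more than one class, choose a median class, so that at most half of the letters of $V$ lie on either side of it. The children of $V$ are its first, median and last classes and the at most two intervals between them. Merge from the leaves upwards by the above rule. If $V'$ is a child of $V$ holding a proportion $\theta$ of its letters, then in the final pattern
$$\disc(1_{V'})\le6+\theta\disc(1_V).$$
Here $\theta\le1/2$ unless $V'$ is a single class. So the discrepancy is at most $12$ for inner nodes and at most $18$ for leaves.

A node of depth $k$ containing both $j$ and $j+1$ lies in $\{k+1,\dots,N-k\}$, so there are at most $\min\{j,N-j\}$ such nodes. For $j<N$, the set $\{1,\dots,j\}$ is a disjoint union of at most four children of each of them.
\end{proof}

\begin{lemma}\label{steinitz}
Let $\varphi_0,\varphi_1,\dots$ be real functions bounded by $1$ on a finite set $Y$. Then $Y$ can be ordered so that $\disc(\varphi_k)\le56\cdot2^{8k}$ for all $k$.
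\end{lemma}

\begin{proof}
Use the norm $\|v\|=\sup_{k\geq 0}2^{-8k}|v_k|$. Say that a finite list of vectors has level $i$ if its members satisfy $\|v\|\le2^{-i}$ and $\sup_k|v_k|\le2^i$. Dividing the range of each coordinate with $8k<2i+2$ into four equal parts sorts such vectors into at most $4\cdot2^{i/2}$ cells of diameter at most $2^{-i-1}$. Within each cell, pair the first member of the list with the second, the third with the fourth, and so on. The differences of the pairs, ordered by the position of the later member, form a shorter list of level $i+1$.

Signs for the new list give opposite signs to the members of each pair; unpaired members get the sign $+$. A signed partial sum of the old list then differs from one of the new list by at most one vector from each cell. By induction, every list of level $0$ has signs for which all signed partial sums have norm at most $\sum_{i\ge0}4\cdot2^{-i/2}<14$.

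The vectors $\frac12(\varphi_k(y)-\bar\varphi_k)_{k\ge0}$, $y\in Y$, have level $0$ and sum zero. Order them so that the largest norm $\beta$ of a partial sum is minimal, and choose signs as above. List the vectors with sign $+$ in their order, followed by those with sign $-$ in reverse order. Each new partial sum is $\frac12(\Sigma'\pm\Sigma)$, where $\Sigma$ is an old partial sum and $\Sigma'$ is its signed version. So $\beta\le(\beta+14)/2$, that is, $\beta\le14$. This proves the lemma.
\end{proof}

Fix $A=2^{33}$. The next lemma plays the part of the Cauchy--Vieta estimate in \cite{MSZ}.

\begin{lemma}\label{annulus}
Let $0\le r<R$. Any finite family of points $a$ with $r\le|a-c|\le R$ can be ordered so that
$$\disc(\log|z-\cdot|)\le\begin{cases}CR/|z-c|,&\text{if }|z-c|\ge AR,\\ C(1+\log(R/r)),&\text{if }r>0\text{ and }|z-c|\le r/A.\end{cases}$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{steinitz}, taking $\varphi_0=\log(|a-c|/r)/\log(R/r)$, and taking for $\varphi_{4k-3},\dots,\varphi_{4k}$ the real and imaginary parts of $((a-c)/R)^k$ and $(r/(a-c))^k$. If $r=0$, the functions involving $r$ are replaced by zero. In the two cases, $\log|z-a|$ equals
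$$\log|z-c|-\operatorname{Re}\sum_{k\ge1}\frac1k\Big(\frac{a-c}{z-c}\Big)^k\quad\text{and}\quad\log|a-c|-\operatorname{Re}\sum_{k\ge1}\frac1k\Big(\frac{z-c}{a-c}\Big)^k ,$$
respectively. The discrepancies of the terms are dominated by a geometric series of ratio at most $2^{32}/A=1/2$.
\end{proof}

\subsection{Cutting the half-plane into boxes}

The {\it box} with base $I=[\alpha,\beta)$ is $Q=\{x+\mathrm iy:x\in I,\ 0<y<|I|\}$, and its size is $|Q|=|I|$. Let $Q^+(b,r)$ and $Q^-(b,r)$ be the boxes with bases $[b,b+r)$ and $[b-r,b)$. We need cut points at which the zeros on one side can concentrate only if the total number of nearby zeros falls rapidly with the radius.

\begin{lemma}\label{cuts}
The closed middle third of every interval $I$ contains a point $b$ with the following property. If $0<2\rho\le r\le|I|$ and $\mu(Q^\pm(b,\rho))>\frac12\mu(Q^\pm(b,r))$ for one of the signs, then
\begin{equation}\label{goodcut}
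\log^2\frac r\rho\le C+C\log\frac{\mu(b,r)}{\mu(b,2\rho)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho$ be an integer power of $2$, $l\ge1$ and $r=2^l\rho$. Call $b$ {\it $(\rho,l)$-bad} if, for one of the signs,
$$\mu(Q^\pm(b,\rho))>\tfrac12\mu(Q^\pm(b,2r))\quad\text{and}\quad\mu(b,2r)<2^{l^2}\mu(b,2\rho).$$
Let $b_1<\dots<b_N$ be bad for the sign $+$, at mutual distances at least $4\rho$, and in one interval of length $r$. The discs $B(b_j,2\rho)$ are disjoint, and for $j>i$ their zeros lie in $Q^+(b_i,2r)\setminus Q^+(b_i,\rho)$. Hence $\mu(b_i,2\rho)>\sum_{j>i}\mu(b_j,2\rho)$, and
$$\mu(b_N,2r)\ge\sum_j\mu(b_j,2\rho)\ge2^{N-1}\mu(b_N,2\rho).$$
So $N\le l^2$. The other sign is treated in the same way. Therefore, in an interval of length $r$, at most $20l^2$ closed dyadic intervals of length $\rho$ contain a $(\rho,l)$-bad point.

Choose $l_0$ with $\sum_{l\ge l_0}20l^2(2/3)^{l-1}\le1/2$, and a closed dyadic interval $I'$ in the middle third of $I$ with $|I'|\ge|I|/12$. Bisect $I'$ repeatedly. In generation $k$, discard the intervals that contain a $(2^{-k}|I'|,l)$-bad point with $l_0\le l\le k$. The numbers $N_k$ of surviving intervals satisfy
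$$N_k\ge2N_{k-1}-\sum_{l=l_0}^k20l^2N_{k-l},$$
which gives $N_k\ge\frac32N_{k-1}$ by induction. By compactness, some $b\in I'$ is not $(\rho,l)$-bad for any $l\ge l_0$ and $\rho$ with $2^l\rho\le|I'|$.

For $\rho,r$ as in the statement, take powers of two $\rho'\in[\rho,2\rho)$ and $r'\in(r/24,r/12]$. Then $l=\log_2(r'/\rho')\ge\log_2(r/\rho)-6$. If $l<l_0$, (\ref{goodcut}) is trivial. Otherwise the first condition for $b$ to be $(\rho',l)$-bad holds, so the second fails. Thus $\mu(b,r)\ge\mu(b,2r')\ge2^{l^2}\mu(b,2\rho)$.
\end{proof}

Apply Lemma \ref{cuts} to $[-5A,A]$ and $[-A,5A]$, and let the two points obtained be the endpoints of the base of the box $Q_*$. This base contains $[-A,A)$ and has length at most $6A$. Repeatedly cut the base of each box $Q$ at the point given by Lemma \ref{cuts}. The boxes over the two parts are the {\it children} of $Q$, and their sizes lie in $[|Q|/3,2|Q|/3]$. The rest of $Q$ is its {\it cap}, which lies at height at least $|Q|/3$. We keep only boxes containing a zero, so all sizes lie in $[\delta,6A]$. Each endpoint of the base of a box $Q$ has the property of Lemma \ref{cuts} for $r=|Q|$.

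We now order the zeros in $Q_*$, if there are any. The others are added in Subsection \ref{finish}.

\subsection{Dividing heavy paths into segments}

Start with $Q_0=Q_*$, and let $Q_{i+1}$ be the child of $Q_i$ with $\mu(Q_{i+1})>\frac12\mu(Q_0)$, for as long as one exists. This gives a {\it path} $Q_0\supset\dots\supset Q_l$. Every other child of one of these boxes starts a new path by the same rule, and contains at most $\frac12\mu(Q_0)$ zeros. The paths partition the tree.

Fix a path, with bases $I_0\supset\dots\supset I_l$, and a point $c\in I_l$. Let $p$ be the first index with
$$50|Q_p|\le\min\{1,\dist(c,\partial I_0)\}.$$
If there is none, put $p=q=l+1$. Otherwise put $R=50|Q_p|$ and $M=\mu(c,R)$. The zeros in $B(c,R)$ lie in $Q_0$, so
\begin{equation}\label{heavy}
1\le M\le\mu(Q_0)<2\mu(Q_i),\qquad0\le i\le l .
\end{equation}
The {\it field} of the other zeros is the analytic function $G(w)=\sum_{k\ge0}g_k(w-c)^k$ on $B(c,R)$ which for real $x$ equals
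\begin{equation}\label{field}
G(x)=\sum_{|a-c|\ge R}\log|x-a|+M\log(2R)-H=u(x)-H+\sum_{|a-c|<R}\log\frac{2R}{|x-a|}.
\end{equation}
Put
$$\mm(t)=\max_{k\ge1}|g_k|t^k\quad(0<t<R),\qquad\lambda_i=\log\frac{70R}{|Q_i|}\quad(p\le i\le l).$$
Let $q$ be the first index $i\ge p$ with $\mm(|Q_i|/6)\le2M\lambda_i$, or $l+1$ if there is none. The index ranges $[0,p)$, $[p,q)$ and $[q,l]$ are the {\it head}, the {\it tube} and the {\it tail} of the path. Those which are nonempty are called {\it segments}. The largest box of a segment $S$ is denoted by $Q_S$.

For $z\in K$ and $t>0$, put $u_t(z)=\sum_a\log\max\{|z-a|,t\}$. A box $Q$ with base $I$ is {\it near} $z$ if $\dist(z,I)\le|Q|$; in that case $Q\subset B(z,3|Q|)$. It is {\it active} for $z$ if it is near $z$ and $u_{3|Q|}(z)>H$. Both properties pass from a box to its ancestors. If $Q_i$ is near $z$, then $|z-c|\le2|Q_i|$.

In a tube we {\it mark} the indices $p$ and $q-1$. We also mark each $m$ between them for which there is a $z\in K$ such that $Q_p$ is active for $z$, $Q_m$ is near $z$, and $Q_{m+1}$ is not.

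\begin{lemma}\label{interior}
There is an absolute integer $d_0$ such that $\dist(c,\partial I_i)\ge3^{-d_0}|Q_i|$ for $p\le i\le l-d_0$.
\end{lemma}

\begin{proof}
Otherwise an endpoint $b$ of $I_i$ has $|b-c|<|Q_{i+d_0}|$. With $\rho=2|Q_{i+d_0}|$ and the appropriate sign, $Q_{i+d_0}\subset Q^\pm(b,\rho)$ and $Q_i=Q^\pm(b,|Q_i|)$. By (\ref{heavy}), Lemma \ref{cuts} applies when $d_0\geq 4$, and $\mu(b,|Q_i|)\le M<2\mu(b,2\rho)$. So $\log^2(|Q_i|/\rho)\le C$, which is false for large $d_0$.
\end{proof}

\subsection{Assembling a random order}

Fix an integer $d$ with $(3/2)^d\ge2A\,3^{d_0}$. An index of a tube is {\it free} if its distance from every marked index exceeds $d$. Heads and tails have no free indices. For a segment $S$, we partition the zeros in $Q_S$ into classes of three kinds, each with an {\it index}. Empty classes are omitted.

\begin{itemize}
\item For each non-free $i$, divide the cap of $Q_i$ into at most $C$ {\it cap classes} of index $i$, each within distance $|Q_i|/(3A)$ of a point of the cap. Order each by Lemma \ref{annulus} with $r=0$.
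\item For each non-free $i$, every child of $Q_i$ not belonging to $S$ is a {\it box class} of index $i$. It equals $Q_{S'}$ for another segment $S'$. We represent it by $\mu(Q_{S'})$ copies of the symbol $S'$.
\item For each maximal run $i,\dots,j-1$ of free indices, the zeros in $Q_i\setminus Q_j$ form a {\it gap class} of index $i$. Since $j\le q-1-d$, Lemma \ref{interior} shows that they satisfy
\begin{equation}\label{gap}
3^{-d_0}|Q_j|\le|a-c|\le2|Q_i| .
\end{equation}
Order them by Lemma \ref{annulus} for this annulus.
\end{itemize}

List the classes by increasing index and merge them by Lemma \ref{merge} into a word $w_S$. Let $i_0$ be the first index of $S$, and define the weights
$$k_i=\begin{cases}i-i_0+1,&\text{if $S$ is a head or a tail},\\ \#\{\text{marked indices}\ge i\},&\text{if $S$ is a tube}.\end{cases}$$
In a head or tail, at most $Ck_i$ classes have index at most $i$. In a tube, at most $Ck_i$ classes have index greater than $i$. So the pattern of $w_S$ satisfies
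\begin{equation}\label{flow}
\disc(1_{\{\text{index}>i\}})\le Ck_i .
\end{equation}

We retain the segment that contains $Q_*$ and, recursively, the segments whose symbols occur in the word of a retained segment. The others lie inside gap classes, and ``segment'' will now mean a retained one. Shift each $w_S$ cyclically by a uniformly distributed amount, independently for different $S$. From the smallest segments upwards, replace the $k$-th copy of each symbol $S'$ in the shifted word by the $k$-th zero in the order of $Q_{S'}$. The result is a random order of the zeros in $Q_*$.

\section{Discrepancy Analysis}\label{analysis}

Fix $z\in K$. The words ``near'' and ``active'' refer to this point. For every $t$, the bases of the boxes with sizes in $[t/100,t]$ cover each real point at most $C$ times. Hence at most $C$ of these boxes are near, and $(|Q|/\dist(z,I))^2$ sums to at most $C$ over the others, where $I$ is the base of $Q$. Summing over scales gives
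\begin{equation}\label{count}
\#\{\text{near boxes}\}\le CL,\qquad\sum_{Q\text{ not near}}\Big(\frac{|Q|}{\dist(z,I)}\Big)^2\le CL .
\end{equation}
Call a segment $S$ {\it active} if $Q_S$ is active, and {\it far} if $Q_S$ is not near.

\subsection{Majorizing the logarithm}

Only an upper bound is required in (\ref{goal}), so we may replace $\log|z-a|$ by a flatter function. Call a box {\it eligible} if it belongs to a head or a tail, or is the largest box of a tube. The {\it stopping boxes} are the maximal boxes among those which are eligible and near but not active. Define
$$f_z(a)=\begin{cases}\log(3|Q|),&\text{if $a$ lies in a stopping box $Q$},\\ \log|z-a|,&\text{otherwise}.\end{cases}$$

\begin{lemma}\label{majorant}
We have $\log|z-a|\le f_z(a)$ for every zero, and $\sum_af_z(a)\le H$.
\end{lemma}

\begin{proof}
The first claim holds because stopping boxes are near. If there is no stopping box, the sum is $u(z)\le H$. Otherwise let $Q$ be a largest one. Then $\sum_af_z(a)\le u_{3|Q|}(z)\le H$, since $Q$ is near but not active.
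\end{proof}

Give a symbol $S'$ the mean value of $f_z$ over the zeros in $Q_{S'}$, and let $\Delta_S$ be the discrepancy of $f_z$ in the word $w_S$. This number is not random. If $S$ is neither active nor far, then $Q_S$ lies in a stopping box, so $\Delta_S=0$.

\subsection{Bounding the weights}

For an active segment with first index $i_0$, let $m$ be its last index with $Q_m$ active if it is a head or tail, and its last index with $Q_m$ near if it is a tube. In a tube, $m$ is marked. The following estimate is the heart of the proof.

\begin{lemma}\label{weights}
We have $\displaystyle\sum_{S\text{ active}}\ \sum_{i=i_0}^mk_i\le CL$.
\end{lemma}

\begin{proof}
If $t\in[3|Q_m|,100|Q_{i_0}|]$, then one of the near boxes $Q_{i_0},\dots,Q_m$ has size in $[t/100,t]$. So these intervals, taken over all active segments, cover each $t$ at most $C$ times. Consequently
\begin{equation}\label{overlap}
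\sum_{S\text{ active}}\log\frac{\Psi(100|Q_{i_0}|)}{\Psi(3|Q_m|)}\le CL
\end{equation}
for every nondecreasing $\Psi$ whose values at these points lie in $[n^{-C},n^C]$. We shall also use the elementary bound
\begin{equation}\label{meanlog}
\frac1{|E|}\int_E\log|x-a|\,dx\ge\log\frac{|E|}{2e},
\end{equation}
valid for every real interval $E$ and every $a\in\CC$.

\medskip\noindent{\it Heads.} Here the inner sum is at most $(m+1)^2$. If $50|Q_m|>1$ or $102|Q_m|>|Q_0|$, then $m\le C$. Otherwise, since $m<p$, an endpoint $b$ of $I_0$ satisfies $|b-c|<50|Q_m|$. With $\rho=51|Q_m|$ and the appropriate sign, $Q_m\subset Q^\pm(b,\rho)$ and $Q_0=Q^\pm(b,|Q_0|)$. Moreover $B(z,3|Q_m|)\subset B(b,2\rho)$ and $B(b,|Q_0|)\subset B(z,3|Q_0|)$. Lemma \ref{cuts} gives
$$(m+1)^2\le C+C\log\frac{\mu(z,3|Q_0|)}{\mu(z,3|Q_m|)} .$$
By (\ref{count}) and (\ref{overlap}) with $\Psi=\mu(z,\cdot)$, the heads contribute at most $CL$.

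\medskip\noindent{\it Tubes.} Let $\nu(t)$ be the largest $k\ge0$ that maximizes $|g_k|t^k$. This function is nondecreasing. We claim that every marked $j$ with $p<j<q-1$ satisfies
\begin{equation}\label{jump}
\nu(15|Q_j|)>\nu(|Q_j|/30).
\end{equation}
Let $z'\in K$ be a point responsible for the mark. Then $|Q_j|/3<|z'-c|\le2|Q_j|$. The zeros outside $B(c,R)$ are at distance more than $3|Q_p|$ from $z'$, and those inside are at distance less than $2R$. As $Q_p$ is active for $z'$, we get
$$G(z')\ge u_{3|Q_p|}(z')-H>0 .$$
Take an interval $E\subset K$ of length $|Q_j|/6$ with endpoint $z'$. Since $u\le H$ on $E$, (\ref{field}) and (\ref{meanlog}) show that the mean of $G$ over $E$ is at most $M\log(24eR/|Q_j|)\le M\lambda_j$. The function $G$ is real and continuous on $E$, so $0\le G(x)\le M\lambda_j$ for some $x\in E$. Put $t=|x-c|\in[|Q_j|/6,3|Q_j|]$. If $\nu(t/5)$ and $\nu(5t)$ had a common value $\nu$, then $|g_k|t^k\le5^{-|k-\nu|}|g_\nu|t^\nu$ for all $k$. Because $j<q$, this would give
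$$|G(x)|\ge\tfrac12|g_\nu|t^\nu\ge\tfrac12\mm(|Q_j|/6)>M\lambda_j ,$$
a contradiction. This proves (\ref{jump}).

The intervals $[|Q_j|/30,15|Q_j|]$ have bounded overlap, so $k_i\le2+C\nu(15|Q_i|)$. From the definitions, $\mm(3t/2)\ge(3/2)^{\nu(t)}\mm(t)$. Since $\frac32|Q_i|\le|Q_{i-1}|$ and $\frac32\cdot15|Q_p|\le R/2$, telescoping gives
\begin{equation}\label{tube}
\sum_{i=p}^mk_i\le2(m-p+1)+C\log\frac{\mm(R/2)}{\mm(15|Q_m|)} .
\end{equation}
To add these bounds over different tubes, we compare their fields with one function. Put
$$F(w)=\frac12\sum_a\Big(\frac1{w-a}+\frac1{w-\bar a}\Big),\qquad\Psi(t)=t\,\mu(z,t)+\int_{B(z,t)}|F| ,$$
where integrals over discs are with respect to area. The integral of $1/|w-a|$ over a disc of radius $t$ is at most $2\pi t$. So $\Psi(t)\le Cnt$, while $\Psi(3|Q_m|)\ge\delta$, and (\ref{overlap}) applies to $\Psi$. The function $F-G'$ is the part of $F$ coming from the $M$ zeros in $B(c,R)$. Its modulus therefore has integral at most $2\pi Mt$ over any disc of radius $t$ contained in $B(c,R)$.

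Cauchy's formula gives $2\pi\mm(R/2)\le\int_{|w-c|=t}|G'|\,|dw|$ for $R/2\le t<R$. Integrating in $t$ and using $B(c,R)\subset B(z,2R)$, we find
$$\pi R\,\mm(R/2)\le\int_{B(c,R)}|G'|\le C\,\Psi(2R)=C\,\Psi(100|Q_p|).$$
On the other hand, $|G'|\le C\mm(15|Q_m|)/|Q_m|$ on $B(c,5|Q_m|)$, which contains $B(z,3|Q_m|)$. Also $M\le\mm(15|Q_m|)$, because $m<q$. Hence
$$\Psi(3|Q_m|)\le C|Q_m|\,\mm(15|Q_m|)\le CR\,\mm(15|Q_m|).$$
The ratio in (\ref{tube}) is thus at most $C\Psi(100|Q_p|)/\Psi(3|Q_m|)$. By (\ref{count}) and (\ref{overlap}), the tubes contribute at most $CL$.

\medskip\noindent{\it Tails.} Put $\rho=|Q_q|/(12\lambda_q)$. By the definition of $q$,
\begin{equation}\label{flat}
|G(x)-g_0|\le2M\lambda_q\sum_{k\ge1}(2\lambda_q)^{-k}\le2M,\qquad|x-c|\le\rho .
\end{equation}
We claim that $\rho\le C|Q_m|$. We may suppose that $6|Q_m|\le\rho$, so that $|z-c|\le\rho/2$. Take an interval $E\subset K$ of length $\rho/2$ with endpoint $z$. The mean of $\log|x-a|$ over $E$ is at least $\log\max\{|z-a|,\rho\}-3$. This follows from (\ref{meanlog}) if $|z-a|<\rho$, and from the triangle inequality otherwise. Use this for the zeros in $B(c,R)$, and (\ref{flat}) for the others. We obtain
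$$H\ge\frac1{|E|}\int_Eu\ge u_\rho(z)-7M\ge u_{3|Q_m|}(z)+\frac M2\log\frac\rho{3|Q_m|}-7M ,$$
where the last step uses $\mu(z,3|Q_m|)\ge\mu(Q_m)>M/2$. Since $Q_m$ is active, $\log(\rho/(3|Q_m|))<14$, which proves the claim.

It follows that $m-q\le C+C\log\lambda_q$, and so
$$\sum_{i=q}^mk_i\le(m-q+1)^2\le C\lambda_q\le C(q-p+1).$$
The boxes $Q_p,\dots,Q_q$ are near, and different tails belong to different paths. By (\ref{count}), the tails contribute at most $CL$. The lemma is proved.
\end{proof}

\subsection{Bounding the discrepancies of the words}

\begin{lemma}\label{words}
We have $\displaystyle\sum_{S\text{ far}}\Delta_S^2\le CL$ and $\displaystyle\sum_{S\text{ active}}\Delta_S\le CL$.
\end{lemma}

\begin{proof}
Write $f=f_z$. A box class consists of copies of one symbol, so its own discrepancy is zero.

Let $Q_j$ be a box of a segment $S$ which is not near and does not lie in a stopping box. It contains no near box, so $f=\log|z-\cdot|$ on it. Put $D=\dist(z,I_j)>|Q_j|$. Let $Y$ be a class of $S$ with index $i\ge j$, and with $i\ge j+d$ if $Y$ is a gap class. Then
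\begin{equation}\label{farclass}
\big|\bar f_Y-\log|z-c|\big|+\disc_Y(f)\le C|Q_i|/D .
\end{equation}
Indeed, the line segment from $c$ to a zero in $Q_i$ has length at most $2|Q_i|$ and distance at least $D$ from $z$. This bounds the first term. The second is bounded by the first case of Lemma \ref{annulus}. That case applies to a cap class because its centre has height at least $|Q_i|/3$, and to a gap class because $|z-c|>|Q_j|\ge2A|Q_i|$.

Let $S$ be far. If $Q_S$ lies in a stopping box, then $\Delta_S=0$. Otherwise (\ref{farclass}) holds for all classes with $j=i_0$, since the first index of a tube is marked. There are at most $C$ classes of each index, so (\ref{subst}) and Lemma \ref{merge} give $\Delta_S\le C|Q_S|/\dist(z,I_{i_0})$. The first assertion now follows from (\ref{count}).

Let $S$ be active. Put $\phi_i=\log|Q_i|$ for $i_0\le i\le m$. If $S$ continues beyond $m$, then $Q_{m+1}$ is either not near or a stopping box. For all $i>m$, put $\phi_i=\log|z-c|$ in the first case and $\phi_i=\log(3|Q_{m+1}|)$ in the second. Then $|\phi_{i+1}-\phi_i|$ is at most $C$, and vanishes for $i>m$. For a class $Y$ of index $i$, put
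$$\varepsilon_Y=|\bar f_Y-\phi_i|+\disc_Y(f).$$
By (\ref{subst}), (\ref{flow}) and Lemma \ref{merge},
\begin{equation}\label{delta}
\Delta_S\le C\sum_{i=i_0}^mk_i+18\sum_Y\varepsilon_Y .
\end{equation}
None of $Q_{i_0},\dots,Q_m$ lies in a stopping box, since all eligible boxes containing them are active. We estimate $\varepsilon_Y$ in four cases.

\begin{itemize}
\item If $i>m$, then $\varepsilon_Y\le C|Q_i|/|Q_m|$. For $\varepsilon_Y=0$ if $Q_{m+1}$ is a stopping box. Otherwise (\ref{farclass}) applies with $j=m+1$, because in a tube $m$ is marked.
\item If $Y$ is a cap class with $i\le m$, then $f=\log|z-\cdot|$ and $|Q_i|/3\le|z-a|\le3|Q_i|$ on $Y$. By Lemma \ref{annulus}, $\varepsilon_Y\le C$.
\item If $Y=Q_i\setminus Q_j$ is a gap class with $i\le m$, then $j\le m-d$. Hence $|z-c|\le2|Q_m|\le3^{-d_0}|Q_j|/A$. No eligible box lies inside $Y$, so $f=\log|z-\cdot|$ there. By (\ref{gap}) and the second case of Lemma \ref{annulus}, $\varepsilon_Y\le C(j-i)$.
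\item If $Y=Q_{S'}$ is a box class with $i\le m$, let $E_{S'}$ be the mean of $\big|f-\log|Q_{S'}|\big|$ over its zeros. Then $\varepsilon_Y\le C+E_{S'}$. If $S'$ is not active, then $E_{S'}\le C$: either $Q_{S'}$ is a stopping box, or it is not near and $|Q_{S'}|\le|z-a|\le9|Q_{S'}|$ on it.
\end{itemize}

Insert these bounds in (\ref{delta}), and use $k_i\ge1$ and Lemma \ref{weights}. This gives
$$\sum_{S\text{ active}}\Delta_S\le CL+C\sum_{S\text{ active}}E_S .$$
For a zero $a$ in an active box $Q_S$, let $N(a)\ge1$ be the number of near boxes $Q$ with $a\in Q\subset Q_S$. The smallest of them contains $a$ in its cap or in a child which is not near. So
$$\log\big(3^{-N(a)}|Q_S|\big)\le\log|z-a|\le f(a)\le\log(3|Q_S|),$$
and therefore
$$\sum_{S\text{ active}}E_S\le\log3\sum_{Q\text{ near}}\ \sum_{S:\,Q_S\supset Q}\frac{\mu(Q)}{\mu(Q_S)} .$$
The inner sum is at most $12$. Indeed, each path has at most three segments, each of its boxes holds more than half of the zeros of its first box, and the number of zeros in the first box at least doubles from one path to the path above it. An application of (\ref{count}) completes the proof.
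\end{proof}

\subsection{Deriving the polynomial bound}\label{finish}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $z\in Z$ and a block $\mathcal B$ of positions in the random order of $Q_*$. It induces a block $\mathcal B_S$ in the order of each $Q_S$. This block depends only on the shifts of the segments $S'$ with $Q_{S'}\supsetneq Q_S$. Let $X_S$ be the sum of $f_z-\bar f_S$ over the positions $\mathcal B_S$ of the shifted word $w_S$, where $\bar f_S$ is the mean of $f_z$ over the zeros in $Q_S$. Replacing the symbols one segment at a time gives
$$\sum_{a\in\mathcal B}\big(f_z(a)-\bar f_z\big)=\sum_SX_S ,$$
with $\bar f_z$ the mean over the zeros in $Q_*$. We always have $|X_S|\le\Delta_S$.

Reveal the shifts in order of decreasing $|Q_S|$. The mean of $f_z$ over $w_S$ is $\bar f_S$, and the shift of $w_S$ is uniform. So $X_S$ has conditional mean zero. By the Azuma--Hoeffding inequality and Lemma \ref{words},
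$$\operatorname{Prob}\Big\{\Big|\sum_{S\text{ far}}X_S\Big|>t\Big\}\le2\exp\Big(-\frac{t^2}{CL}\Big).$$
The other segments contribute at most $CL$, also by Lemma \ref{words}. There are at most $3n^4$ pairs $(z,\mathcal B)$. Taking $t$ to be a large multiple of $L$, we obtain one order of the zeros in $Q_*$ with $\disc(f_z)\le CL$ for all $z\in Z$.

Put $\kappa_a=1$ for $a\in Q_*$, and $\kappa_a=|a|$ otherwise. The zeros outside $Q_*$ satisfy $|a|\ge A$ and
$$f_z(a)-\log\kappa_a=-\operatorname{Re}\sum_{k\ge1}\frac1k\Big(\frac za\Big)^k .$$
Lemma \ref{steinitz}, applied to the real and imaginary parts of $(A/a)^k$, orders them so that this function has discrepancy at most $C$ for all $z\in K$. Merge the two orders by Lemma \ref{merge}. Since $|f_z(a)-\log\kappa_a|\le CL$ for every zero, (\ref{subst}) gives $\disc(f_z-\log\kappa)\le CL$ for all $z\in Z$. Together with Lemma \ref{majorant}, this proves (\ref{goal}), and hence the theorem.
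\end{proof}

\section{Stability of Iterations and Cascades}\label{derive}

\begin{proof}[Proof of Theorem \ref{steps}]
Steps equal to zero can be ignored. Factor $P=p_1\cdots p_n$ by Theorem \ref{main}, and define $\pi$ by $1-\eta_{\pi(j)}x=p_j(x)/p_j(0)$. Since $P(0)=1$,
$$\prod_{j=i+1}^k(1-\eta_{\pi(j)}x)=(p_1\cdots p_i)(0)\cdot(p_{i+1}\cdots p_k)(x)\cdot(p_{k+1}\cdots p_n)(0).$$
As $0\in K$, three applications of (\ref{mainbound}) give the upper bound.

The polynomial $T_n(1-2x)$ has norm $1$ on $[0,1]$, and its smallest zero is $\sin^2(\pi/4n)$. The corresponding single factor has modulus $\cot^2(\pi/4n)\ge n^2$ at $x=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{filters}]
Let $\TT$ be the unit circle, so that $\|\widetilde W\|_\TT\le1$. We may assume that $\widetilde W$ is not constant. For each of its zeros $b$, put $b^\circ=b$ if $|b|\le1$ and $b^\circ=1/\bar b$ otherwise. Put $b'=rb^\circ$, where $r=1-1/\MM$. On $\TT$ we have
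$$|z-b|=\max\{1,|b|\}\,|z-b^\circ|,\qquad|z-b'|^2-r|z-b^\circ|^2=(1-r)(1-r|b^\circ|^2)\ge0 .$$
Since $r^{-\MM/2}\le2$, it follows that $\prod|z-b^\circ|\le2\prod|z-b'|$ for every subfamily of the zeros. For the full family, the maximum principle for $\prod(1-\overline{b^\circ}z)$ gives $\|\prod(z-b')\|_\TT\le\|\prod(z-b^\circ)\|_\TT$.

Group the non-real zeros into conjugate pairs. Sort the real zeros by the value of $b'$ and group them into consecutive pairs, leaving at most one single zero. For the $j$-th group put $\hat q_j(z)=(z-\beta)(z-\bar\beta)$, where $\beta=b'$ for one of its members. For the single zero put $\hat q_j=1$. If $z\in\TT$, the function $t\mapsto\log|z-t|$ on $[-r,r]$ has at most two monotone pieces, and its values lie in $[-\log\MM,\log2]$. So its total variation is at most $2\log(2\MM)$. Hence, for any collection of groups, $\prod|z-b'|$ and $\prod|\hat q_j(z)|$ differ by a factor of at most $(2\MM)^3$.

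On $\TT$, the modulus $|\hat q_j(z)|$ is either identically $1$ or equal to $2|\beta|\,|x-\frac12(\beta+\beta^{-1})|$, where $x=\operatorname{Re}z\in[-1,1]$. Theorem \ref{main} therefore provides an order of the groups and constants $\gamma_j>0$ such that the product of all the $\gamma_j\hat q_j$ has norm $1$ on $\TT$, and every product of consecutive ones has norm at most $\MM^{C_*}$. Define the real polynomials
$$q_j(z)=\gamma_j\prod_{b\text{ in group }j}\frac{z-b}{\max\{1,|b|\}} .$$
Their consecutive products have norm at most $2(2\MM)^3\MM^{C_*}$, and their full product has norm at least $(2\MM)^{-3}$. So $\widetilde W=\gamma\prod q_j$ for a real $\gamma$ with $|\gamma|\le(2\MM)^3$, and we absorb $\gamma$ into $q_1$.

There are at most $\lceil\MM/2\rceil$ groups. Multiplying $\lfloor s/2\rfloor$ consecutive $q_j$ at a time gives the symbols of at most $J$ filters, and we append delta sequences if necessary. A sequence $v$ supported in $\{0,\dots,\MM\}$ satisfies $\|v\|_1\le\sqrt{\MM+1}\,\|\widetilde v\|_\TT$. This proves (\ref{filterbound}).

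For the lower bound, write $W=v*v'$, where $v=w^{(k)}*\cdots*w^{(1)}$ is the first partial product with a nonconstant symbol. This symbol has degree at most $s$ and vanishes at a root of unity $\zeta$. Differentiating $\widetilde W$ at $\zeta$ gives $\MM/2\le s\|v\|_1\|v'\|_1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cnn}]
Take $b^{(1)}=-(\Gamma+1)\mathbf 1$ and $b^{(j)}=(\Gamma+1)(w^{(j)}*\mathbf 1-\mathbf 1)$ for $j\ge2$, where each $\mathbf 1$ is the vector of ones of the appropriate length. This is the choice of \cite{MSZ,Zhou}, with $\Gamma+1$ in place of the product of the norms of the filters. By (\ref{filterbound}) and induction,
$$h^{(j)}(x)=w^{(j)}*\cdots*w^{(1)}*x+(\Gamma+1)\mathbf 1,$$
and its entries lie in $[1,2\Gamma+1]$.

Let $\eta=\epsilon/(7\MM^2\Gamma^2)$. Suppose that in all layers before the $j$-th, the error is at most $\epsilon$ and $\sigma$ acts as the identity. Then each of the first $j$ layers introduces a new error of at most $\eta((s+1)(2\Gamma+2)+2)\le7\MM\Gamma\eta$. These errors propagate linearly through the exact filters. By (\ref{filterbound}), the $j$-th pre-activation has error at most $7J\MM\Gamma^2\eta\le\epsilon$. Its entries therefore lie in $[0,2\Gamma+2]$, and $\sigma$ again acts as the identity. This completes the induction.
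\end{proof}

\end{document}
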